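# The Length of Pay-Per-Use Licenses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polynomial factor, how long a regular expression must be to state a pay-per-use license. For one work, one device, one positive price and a billing period of $p$ steps, the answer is $p^{(\log p-\log\log p)/2+O(1)}$. For any list of $d$ positive prices, we express the answer through the number of possible bills, with an error exponent that depends only on $d$. For every fixed tariff whose prices are positive and vary polynomially with time, the answer is $p^{\alpha\log p-\beta\log\log p+O(1)}$, where $\alpha$ and $\beta$ are explicit rational numbers.

## 1 Introduction

Many digital resources are sold by the use. A client plays songs or reads articles for a month, and then pays a bill that reflects what she did. The terms may be as plain as "each play costs a dollar". They may also involve several prices, or prices that change with time, as in "a play on the $t$-th day costs $t$ cents". Before such terms can be verified, they have to be written in a formal language.

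Pucella and Weissman [2002] gave a logic in which licenses are regular expressions over the client's actions. They also considered a version of *DigitalRights* [Gunter, Weeks, and Wright 2001], which offers up front, flat rate and per use payment. They observed that all of these licenses are regular, and remarked that the translation produces large expressions. The first two schedules are easy to write concisely. What about the third? A small automaton can keep a running total, but an expression has nowhere to store one.

In this paper we ask for the length of the shortest regular license that grants the same permissions as a given pay-per-use license, and for the way this length depends on the tariff. The table gives some of the answers. In each row the tariff is fixed, its prices are positive, and the shortest license for one period has length $p^{\alpha\log p-\beta\log\log p+O(1)}$. Logarithms are to base 2.

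| Price of a use at time $t$ | $\alpha$ | $\beta$ |
|---|---|---|
| one constant, as in *DigitalRights* | $1/2$ | $1/2$ |
| constants spanning a space of dimension $q$ over $\mathbb Q$ | $q/2$ | $q/2$ |
| $1+\theta t$, with $\theta>0$ rational | $5/4$ | $3/4$ |
| $1+\theta t$, with $\theta>0$ irrational | $3/2$ | $1$ |
| one rational polynomial of degree $r$, with $H=\sum_{j=1}^{r+1}1/j$ | $r+1-H/2$ | $H/2$ |

For the first row, results of Cseresnyes and Seiwert [2021] give $p^{\Theta(\log p)}$. The term $\beta$ has a concrete meaning there. The obvious translation cuts the period in half, lists the ways to divide the bill, and recurses. Letting the place of the cut depend on the client's behavior saves a superpolynomial factor.

Section 2 defines the licenses and the quantities that govern their length. Section 3 gives an upper and a lower bound. In Section 4, we show that the two bounds meet for all constant price lists and for all fixed polynomial tariffs. Related work is reviewed in Section 5. All proofs are in the appendix.

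## 2 The licenses

### 2.1 Syntax and semantics

A *regular license* is built from actions by concatenation, union and star. Its *length* is the number of occurrences of actions in it. The actions are renderings, payments $\mathsf{pay}[g]$ with $g\in\mathbb R$, and the null action $\bot$. A finite sequence is *viable* if it is a prefix of $w\bot^\infty$ for some trace $w$ of the license. Permissions in the logic are defined from viability, so we call two licenses *equivalent* if they have the same viable sequences.

Fix a period $p\ge5$, and put $n=p-1$ and $L=\log n$. We write $0$ for $\bot$ and $1,\dots,d$ for the rendering actions. A *tariff* is a list $x_1,\dots,x_d$ of real polynomials of degree at most $r$ that are positive on $[n]=\{1,\dots,n\}$. Action $a$ costs $x_a(j)$ at time $j$, and $x_0=0$. If the positions of a word $w$ form an interval $I\subseteq[n]$, its *bill* is $\sum_{j\in I}x_{w_j}(j)$. The traces for one period are
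$$U=\{w\cdot\mathsf{pay}[g]\;:\;w\in\{0,\dots,d\}^n\text{ has bill }g\}.$$
The license for $m\geq1$ periods has traces $U^m$, and the license for up to $m$ periods has traces $\bigcup_{i\le m}U^i$. Our results hold for both. Let $R$ be the length of a shortest equivalent regular license. The per use licenses of *DigitalRights* are the case in which all the $x_a$ are the same constant.

Unless we say otherwise, constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $d$ and $r$. In an equality, $p^{O(1)}$ is a factor between $p^{-C}$ and $p^C$.

### 2.2 Counting bills

Identify action $a$ with the $a$-th unit vector, and $0$ with the zero vector. A word on $I$ is then a function $f:I\to\mathbb R^d$. The *moments* of any such function about an integer $t$ are
$$z_{a,i}=\sum_{j\in I}f_a(j)\binom{j-t}{i}\qquad(1\le a\le d,\ 0\le i\le r).$$
Let $\Delta$ be the forward difference operator. By Newton's formula, the bill $\sum_{a,j}f_a(j)x_a(j)$ equals
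$$\pi_t(z)=\sum_{a,i}z_{a,i}\,\Delta^ix_a(t).$$
For $t\in[n]$ and real numbers $h\ge1$ and $k>0$, define
$$\mathrm{Box}(h,k)=\{z\in\mathbb Z^{d(r+1)}:|z_{a,i}|\le kh^i\},\qquad N_t(h,k)=|\pi_t(\mathrm{Box}(h,k))|.$$
Thus $N_t(h,k)$ bounds the number of bills produced by at most $k$ uses in $h$ steps starting at time $t$. It is nondecreasing in $h$ and $k$, and $k<N_t(h,k)\le(2kh^r+1)^{d(r+1)}$.

**Proposition 2.1:** *(a) For $c\ge1$, $N_t(ch,ck)\le(2c)^{O(1)}N_t(h,k)$. (b) On an integer translate of $\mathrm{Box}(h,k)$, the map $\pi_t$ takes each value $O(|\mathrm{Box}(h,k)|/N_t(h,k))$ times.*

### 2.3 Encoding a single bill

A *type* is a pair $(I,g)$ such that some word on $I$ has bill $g$. Let $B(I,g)$ be the set of these words. For nonempty $I$, let $b(I,g)$ be the length of a shortest expression for $B(I,g)$, and put $b=\max_g b([n],g)$. An equivalent license may add trailing null actions, use stars, and mix the periods together. None of this helps much.

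**Proposition 2.2:** *$mb\le R\le mb\,p^{O(1)}$.*

## 3 Upper and lower bounds

Both bounds count bills at every time scale, as if the client were active during only a fraction $1/\sqrt L$ of the time. Define
$$\Phi^+=\int_0^L\max_{1\le t\le n}\log N_t\big(2^v,2^v/\sqrt L\big)\,dv,\qquad
\Phi^-=\int_0^L\min_{n/2<t\le n}\log N_t\big(2^v,2^v/\sqrt L\big)\,dv.$$

For the upper bound, we need a rule for cutting a word in two. Call $f:I\to\mathbb R^d$ *integral* if its moments are integers. This does not depend on the integer about which they are taken. The *energy* $E(I,g)$ of a type is the least value of $\|f\|^2=\sum_j|f(j)|^2$ over integral $f$ with bill $g$. Words are integral, so $0\le E(I,g)\le|I|$. We show in the appendix that there is a minimizer with $|f(j)|^2\le C_0$ for all $j$, where $C_0\ge1$ is a constant. The *weight* of the type is
$$\tau(I,g)=(C_0+1)|I|-E(I,g).$$

A *split* of $(I,g)$ is a pair of types $(I_1,g_1),(I_2,g_2)$, where $I$ consists of a nonempty $I_1$ followed by a nonempty $I_2$, and $g_1+g_2=g$. Write $\tau,\tau_1,\tau_2$ for the three weights. Joining minimizers for the two parts gives an integral function with bill $g$. Hence
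$$\tau_1+\tau_2=\tau-\rho^2/|I|$$
for some $\rho$ with $0\le\rho\le|I|$, which we call the *deviation* of the split. A split is *balanced* if $|\tau_1-\tau_2|\le C_1$.

**Proposition 3.1:** *For a suitable constant $C_1$, the following hold. (a) If $\tau(I,g)>C_1$, then every word of $B(I,g)$ can be cut so as to give a balanced split. (b) If $I$ starts at $t$ and $k\ge1$, then $(I,g)$ has $O(N_t(|I|,k))$ balanced splits of deviation at most $k$.*

Splits of large deviation are numerous, but their parts are light and therefore cheap to write. The two effects offset each other at a deviation of about $|I|/\sqrt{\log|I|}$.

**Theorem 3.2:** *$\log(R/m)\le\Phi^++O(L)$.*

For the lower bound, we use a random client whose habits fluctuate at every time scale. Let $I_0$ be the final segment of $[n]$ whose length is the largest power of two not exceeding $n/2$. The *dyadic* intervals are $I_0$ and those obtained from it by repeated halving. Each position lies in at most $L$ of them. Give position $j$ the *color* $a(j)\in\{1,\dots,d\}$ that is congruent to $j$ modulo $d$.

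Let $\delta=\gamma/\sqrt L$, where $\gamma>0$ is a sufficiently small constant. For each dyadic $Q$ and color $a$, choose $\xi_{Q,a}$ independently and uniformly from $[-\delta,\delta]^{r+1}$. If $Q$ starts at $t$ and has length $h$, put $v_Q(j)=\big(\binom{j-t}{i}h^{-i}\big)_{0\le i\le r}$ for $j\in Q$. Define
$$X(j)=\sum_{Q\ni j}\langle\xi_{Q,a(j)},v_Q(j)\rangle.$$
Given these choices, the client acts independently at each $j\in I_0$. She performs $a(j)$ with probability $1/2+X(j)$, clipped to $[1/4,3/4]$, and otherwise does nothing.

**Proposition 3.3:** *Let $Q$ be a dyadic interval of length $h\ge\delta^{-4}$ starting at $t$. Fix all $\xi_{Q',a}$ with $Q'\ne Q$. Suppose that each color has at least $h/(4d)$ positions in $Q$ at which no value of the $\xi_{Q,a}$ causes clipping. Then the bill on $Q$ takes each value with probability $O(1/N_t(h,\delta h))$.*

Each occurrence of an action in an expression for $B(I_0,g)$ commits the expression to particular bills on a family of disjoint intervals. We use Proposition 3.3 to show that many such commitments are needed to account for the random client.

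**Theorem 3.4:** *$\log(R/m)\ge\Phi^--O(L)$.*

## 4 Handling different tariffs

If the prices are constant, then $N_t$ does not depend on $t$, and the two bounds coincide. Let $\nu(k)$ be the number of different bills for at most $k$ uses, so that $\nu(k)=1$ for $0\le k<1$.

**Theorem 4.1:** *For every list of $d$ positive constant prices,*
$$R=m\,p^{O(1)}\prod_{j\ge0}\nu\!\left(\frac{p}{2^j\sqrt{\log p}}\right).$$
*The implied constant depends only on $d$. In particular, the prices may depend on $p$.*

If the prices vary, then the coincidences between bills depend on the time at which they occur. For a fixed tariff, linear algebra accounts for them. For $0\le v\le1$ and $s\ge0$, define
$$\omega(v,s)=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{T^e\Delta^ix_a(T)\;:\;1\le a\le d,\ 0\le i\le r,\ e\in\mathbb N,\ e+s<(i+1)v\},$$
where $\mathbb N$ includes $0$ and the span is taken in $\mathbb R[T]$.

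**Theorem 4.2:** *Fix polynomials $x_1,\dots,x_d$ that are positive at all positive integers. Then*
$$R=m\,p^{\alpha\log p-\beta\log\log p+O(1)},$$
*where the implied constant depends on the tariff, and $\alpha,\beta$ are the rational numbers*
$$\alpha=\int_0^1\!\!\int_0^1\omega(v,s)\,ds\,dv,\qquad\beta=\frac12\int_0^1\big(\omega(v,0)-\omega(v,1)\big)\,dv.$$

The table in the introduction comes from three computations.

- For constants spanning a space of dimension $q$, we have $\omega(v,s)=q$ if $s<v$, and $\omega(v,s)=0$ otherwise.
- For $1+\theta T$ with $\theta$ irrational, the generators $1+\theta T$, $\theta$ and $\theta T$ are independent over $\mathbb Q$. They are present when $s<v$, $s<2v$ and $1+s<2v$, respectively.
- Let $x$ be a rational polynomial of degree $r$. If $e+s<(i+1)v$, then $e\le i$ and $s<(i-e+1)v$. So $T^e\Delta^ix$ lies in the span of the $\Delta^{i'}x$ with $i'\ge i-e$, all of which are present. Hence $\omega(v,s)$ is the number of $j\in\{1,\dots,r+1\}$ with $s<jv$.

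For *DigitalRights* itself, we can also let the sets of works and devices grow.

**Corollary 4.3:** *Let $x>0$, and let $W$ and $D$ be finite and nonempty. A shortest regular license equivalent to* $\mathsf{for}\ [\mathsf{upto}]\ m\ p\ \mathsf{pay}\ x\ \mathsf{peruse}\ \mathsf{for}\ W\ \mathsf{on}\ D$ *has length*
$$m\,|W|\,|D|\;p^{(\log p-\log\log p)/2+O(1)},$$
*with an absolute implied constant.*

Finally, let $B_{n,k}$ be the set of binary words of length $n$ with $k$ ones. For $n$ a power of two, the *halving expression* for $B_{n,k}$ is obtained by unfolding $B_{n,k}=\bigcup_jB_{n/2,j}B_{n/2,k-j}$.

**Corollary 4.4:** *For $n$ a power of two, the halving expression for $B_{n,n/2}$ is longer than a shortest expression by a factor of at least $n^{(\log\log n)/2-O(1)}$.*

## 5 Related work

The closest results concern the languages $B_{n,k}$, which are the sets $B([n],g)$ for one constant price. Ellul, Krawetz, Shallit, and Wang [2005] introduced the halving expression and asked whether it is optimal. Mousavi [2017] proved it optimal up to a constant factor for $k\le3$, and conjectured exact optimality in general. Corollary 4.4 shows that exact optimality fails for $k=n/2$ and large $n$. Cseresnyes and Seiwert [2021] place the optimal length, for $k\le n/2$, between $nk^{\Omega(\log k)}$ and $O(nk\cdot n^{\log(k+1)})$. Their lower bound rests on work of Hrubeš and Yehudayoff [2011] on monotone formulas. These bounds do not determine the leading constant in the exponent. Quasi-polynomial gaps between automata and expressions for finite languages were established earlier by Gruber and Johannsen [2008].

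Our lower bound starts from the decomposition of a formula into products along root-to-leaf paths, as used by Hrubeš and Yehudayoff and by Cseresnyes and Seiwert. We replace the uniform distribution by a form of branching random walk, and we let the random choices steer the path. The pruning step in Proposition 2.2 is the envelope construction found in Cseresnyes and Seiwert's paper.

Several other ingredients are classical. Charging squared deviations from straightness against a bounded budget is the idea behind the traveling salesman theorem of Jones [1990]. The parity argument in Proposition 3.1 goes back to Voronoi [1908]. The Fourier estimate in Lemma A.3 follows the method of Halász [1977], and the set of good positions in Theorem 3.4 is controlled by the Hardy–Littlewood maximal inequality.

## 6 Conclusion

We have found the length of pay-per-use licenses up to a polynomial factor, uniformly over all lists of $d$ positive prices, and for each fixed positive polynomial tariff. The length depends on the arithmetic relations among the prices. Several questions remain. We have not determined the polynomial factor, even for one price. For time-varying tariffs whose coefficients depend on $p$, Theorems 3.2 and 3.4 apply, but we have not shown that they meet. It would also be interesting to treat tariffs in which the price of one work depends on earlier uses of another.

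## A Proofs

**Proposition 2.1:** *Scaling a box by $c$ multiplies the number of values by at most $(2c)^{O(1)}$, and each value is taken $O(|\mathrm{Box}|/N_t)$ times.*

**Proof:** (a) The set $[-y,y]\cap\mathbb Z$ has more than $y$ elements, so $O(c^{i+1})$ of its translates cover $[-c^{i+1}y,c^{i+1}y]\cap\mathbb Z$. Hence $(2c)^{O(1)}$ translates of $\mathrm{Box}(h,k)$ cover $\mathrm{Box}(ch,ck)$. The map $\pi_t$ takes $N_t(h,k)$ values on each.

(b) Let $Z$ be a subset of the translate on which $\pi_t$ is constant. Let $Y\subseteq\mathrm{Box}(h,k)$ contain one point for each value of $\pi_t$. The sums $z+y$ are distinct, and they lie in a set of size at most $2^{d(r+1)}|\mathrm{Box}(h,k)|$. ∎

In the next proofs, we allow the symbols $\epsilon$ and $\emptyset$ in expressions at no cost.

**Lemma A.1:** *An expression for $B(I,g)$, with $I$ nonempty, can be rewritten without adding occurrences so that it uses only letters, union and concatenation. Each subexpression then has an interval and a bill that are shared by all its words.*

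**Proof:** Eliminate $\emptyset$. Any two words of a subexpression can now be exchanged within some word of $B(I,g)$, so they have the same length. In particular, starred subexpressions denote $\{\epsilon\}$. Remove all subexpressions that denote $\{\epsilon\}$. The lengths assign an interval to each remaining subexpression, and the same exchange shows that its words have the same bill. ∎

Each occurrence thus has a fixed position. We can therefore prescribe the letters at some positions and delete those positions, by replacing occurrences with $\epsilon$ or $\emptyset$.

**Proposition 2.2:** *$mb\le R\le mb\,p^{O(1)}$.*

**Proof:** There are at most $N_1(n,n)=p^{O(1)}$ bills. Let $\ell_1$ be the union, over all $g$, of a shortest expression for $B([n],g)$ followed by $\mathsf{pay}[g]$. For the upper bound, use $\ell_1\cdots\ell_1$ or $\bot\cup\ell_1(\bot\cup\ell_1(\cdots))$, with $m$ copies of $\ell_1$.

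Conversely, let $\ell$ be an equivalent license. If $w$ is a trace of $\ell$, then $w\bot^{mp}$ is viable, so $w$ is a trace of the original license followed by null actions. Every member of $U^m$ arises in this way, since it is viable.

Fix $g$. Replace every payment other than $\mathsf{pay}[g]$ by $\emptyset$, and eliminate $\emptyset$. No payment occurs under a star. Whenever the operands of a union differ in the maximum number of payments in their words, delete the operand with the smaller maximum. By induction, each surviving subexpression denotes exactly those of its former words that have the most payments. The whole expression now denotes words
$$w_1\,\mathsf{pay}[g]\cdots w_m\,\mathsf{pay}[g]\,\bot^j,$$
and the tuples $(w_1,\dots,w_m)$ that occur are exactly those in $B([n],g)^m$.

Each occurrence is now preceded by the same number of payments in every parse. For $1\le i\le m$, keep the non-payment occurrences preceded by $i-1$ payments, and replace all others by $\epsilon$. This gives $m$ expressions for $B([n],g)$ that use disjoint sets of occurrences of $\ell$. ∎

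**Lemma A.2:** *Let $P(j)=\sum_{i\le r}P_i\binom ji$. Let $A\subseteq\{0,\dots,h-1\}$ have at least $\max(\varepsilon h,2r+2)$ elements, where $\varepsilon>0$. Then*
$$\max_i(P_ih^i)^2=O\Big(\varepsilon^{-2r-1}h^{-1}\sum_{j\in A}P(j)^2\Big).$$

**Proof:** Let $\sigma$ be the sum. At least half the points of $A$ satisfy $P(j)^2\le2\sigma/|A|$. Among them are $r+1$ points at mutual distance at least $|A|/(4r+4)$. By Lagrange interpolation, the coefficients of $y\mapsto P(hy)$ are $O(\varepsilon^{-r}\sqrt{\sigma/(\varepsilon h)})$. Finally, $P_i$ is a fixed linear combination of the coefficients of $j^i,\dots,j^r$ in $P$. ∎

**Proposition 3.1:** *Every word of weight greater than $C_1$ has a balanced split, and $O(N_t(|I|,k))$ balanced splits have deviation at most $k$, for $k\ge1$.*

**Proof:** Put $h=|I|$. We first justify the choice of $C_0$. Projecting each coordinate of $f$ orthogonally onto the polynomials of degree at most $r$ preserves the moments and does not increase the norm. Such a polynomial function on $I$ is determined by its moments, so only finitely many integral ones have norm below a given bound. The energy is therefore attained by a polynomial $f$. Since $\|f\|^2\le h$, Lemma A.2 gives $|f(j)|=O(1)$. (For $h<2r+2$ this is immediate.) We always use these minimizers, extended by zero outside their intervals.

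(a) We claim that deleting the letter at an end $j$ of a word changes the energy of its type by $O(1)$. Restoring the letter to a minimizer for the shorter word costs at most $1$. For the other direction, we may assume that $h\ge r+2$. Subtract the letter from a minimizer for the longer word. Then cancel the remaining value at $j$ by subtracting a vector multiple of the sequence $(-1)^i\binom{r+1}{i}$, placed on $j$ and the $r+1$ positions of $I$ next to it. This sequence has zero moments, and we have changed $O(1)$ values by $O(1)$ each. The claim follows.

So deleting an end letter changes the weight by at most a constant $C_1$. As a cut moves through a word, $\tau_1-\tau_2$ goes from $-\tau$ to $\tau$ in steps of size at most $2C_1$. It must visit $[-C_1,C_1]$, and this is not at either end when $\tau>C_1$.

(b) For each split being counted, let $f_1,f_2$ be the minimizers of its parts, and put $f=f_1+f_2$. Then $\|f\|^2\le E(I,g)+k^2/h$. The moments of $f$ about $t$ lie in a fixed coset of the lattice $\Lambda=\{z\in\mathbb Z^{d(r+1)}:\pi_t(z)=0\}$. This coset has at most $2^{d(r+1)}$ classes modulo $2\Lambda$.

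Consider two splits in the same class, with functions $f$ and $f'$. Then $(f+f')/2$ is integral and has bill $g$, so
$$\|f-f'\|^2=2\|f\|^2+2\|f'\|^2-4\|(f+f')/2\|^2\le4k^2/h.$$
By Cauchy–Schwarz, $\sum_j|f(j)-f'(j)|\le2k$. Say that $I_1\subseteq I_1'$. Both splits are balanced, and both have $\rho^2/h\le\rho\le k$, so $|\tau_1'-\tau_1|=O(k)$. On the other hand,
$$\tau_1'-\tau_1=\sum_{j\in I_1'\setminus I_1}\big(C_0+1-|f'(j)|^2\big)+\sum_{j\in I_1}\big(|f(j)|^2-|f'(j)|^2\big)\ge|I_1'\setminus I_1|-O(k).$$
Thus $|I_1'\setminus I_1|=O(k)$, and so $\sum_j|f_1(j)-f_1'(j)|=O(k)$. The moments of $f_1-f_1'$ therefore lie in $\mathrm{Box}(h,O(k))$. By Proposition 2.1(a), $g_1$ takes $O(N_t(h,k))$ values in each class.

For a fixed bill, enlarging an interval cannot increase its energy. So for fixed $g_1$, moving the cut $y$ places to the right increases $\tau_1-\tau_2$ by at least $2y$. Each $g_1$ thus belongs to $O(1)$ balanced splits. ∎

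**Theorem 3.2:** *$\log(R/m)\le\Phi^++O(L)$.*

**Proof:** Let $\bar N=\max_{t\in[n]}N_t$, which also satisfies Proposition 2.1(a), and put
$$\varphi(u)=\int_0^u\log\bar N\big(2^v,2^v/\sqrt{v+1}\big)\,dv.$$
We prove by induction on $|I|$ that, for suitable constants $A$ and $C$,
$$b(I,g)\le A\,\tau^C\,2^{\varphi(\log\tau)},\qquad\text{where }\tau=\tau(I,g).\tag{1}$$
Since $|I|\le\tau$, we can choose $A$ to cover all weights below any given constant. So assume that $\tau$ is large. Put
$$u=\log\tau,\qquad k=\tau/\sqrt{u+1},\qquad\lambda=\log\bar N(\tau,k).$$
Then $(u+1)/2\le\lambda=O(u)$.

Take a balanced split of deviation $\rho$. Let $\tau'=\max(\tau_1,\tau_2)$ and $u'=\log\tau'$. One part has length at least $|I|/2$, so $\tau'\ge\tau/4$. Also,
$$\tau'\le\frac\tau2\Big(1+\frac{C_1}\tau-\frac{\rho^2}{\tau^2}\Big)\le\frac{2\tau}3.$$
Hence $2\ge u-u'\ge1-2C_1/\tau+\rho^2/\tau^2$. On $[u-2,u]$, the integrand of $\varphi$ is at least $\log\bar N(\tau/4,k/4)\ge\lambda-O(1)$. Therefore
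$$\varphi(u)-\varphi(u')\ge\lambda(u-u')-O(1)\ge\lambda+\frac{\rho^2}{2k^2}-O(1).$$
Group the balanced splits by $i=\lfloor\rho/k\rfloor$. Propositions 3.1(b) and 2.1(a) give
$$\sum_{\text{balanced splits}}2^{-\rho^2/(2k^2)}\le\sum_{i\ge0}2^{-i^2/2}(2i+2)^{O(1)}\,2^\lambda=O(2^\lambda).$$
By Proposition 3.1(a), $B(I,g)$ is the union of $B(I_1,g_1)B(I_2,g_2)$ over the balanced splits. The induction hypothesis now yields
$$b(I,g)\le O(1)\,(2/3)^C A\,\tau^C2^{\varphi(u)}.$$
The factor $O(1)$ does not depend on $A$ or $C$, so a large $C$ proves (1).

For $I=[n]$, we have $\log\tau=L+O(1)$, so $\log b\le\varphi(L)+O(L)$. For $0<v\le L$, the integrand of $\varphi$ exceeds that of $\Phi^+$ by at most $O(\log(2L/v))$, again by Proposition 2.1(a). This error integrates to $O(L)$. Proposition 2.2 completes the proof. ∎

**Lemma A.3:** *Let $Z_0,\dots,Z_{h-1}$ be independent $\{0,1\}$-valued variables with means in $[1/4,3/4]$. The vector $\big(\sum_jZ_j\binom ji\big)_{0\le i\le r}$ takes each value with probability $O\big(\prod_{i=0}^rh^{-i-1/2}\big)$.*

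**Proof:** For $\theta\in(\mathbb R/\mathbb Z)^{r+1}$, let $P(j)=\sum_i\theta_i\binom ji$ and $\sigma(\theta)=\sum_{j<h}\operatorname{dist}(P(j),\mathbb Z)^2$. If $Z_j$ has mean $q$, its characteristic function at $2\pi y$ has squared modulus
$$1-4q(1-q)\sin^2\pi y\le1-3\operatorname{dist}(y,\mathbb Z)^2.$$
By Fourier inversion, each probability is at most $\int e^{-\sigma(\theta)}d\theta$. It therefore suffices to show, for $y\ge1$, that $\{\theta:\sigma(\theta)\le y\}$ has measure at most $(2y)^{O(1)}\prod_ih^{-i-1/2}$.

This is trivial if $h=O(y)$, so assume that $h/y$ exceeds a large constant. If $\sigma(\theta)\le y$, then at most $4^{r+1}y$ indices have $\operatorname{dist}(P(j),\mathbb Z)\ge2^{-r-1}$. So there is a run of $\Omega(h/y)$ consecutive indices, and at least $2r+2$ of them, that avoids these.

On this run, consider the integers nearest to $P(j)$. Their $(r+1)$-st differences are integers of absolute value less than $1$, and hence vanish. These integers are thus the values of a polynomial $\sum_{i\le r}c_i\binom ji$ with $c_i\in\mathbb Z$. Applying Lemma A.2 to its difference from $P$ gives $|\theta_i-c_i|\le(2y)^{O(1)}h^{-i-1/2}$, as required. ∎

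**Proposition 3.3:** *If each color has $h/(4d)$ unclipped positions in $Q$ and $h\ge\delta^{-4}$, then each bill on $Q$ has probability $O(1/N_t(h,\delta h))$.*

**Proof:** We use Hoeffding's [1963] inequality: a sum of at most $h$ independent variables with values in $[0,1]$ differs from its mean by at least $y$ with probability at most $2e^{-2y^2/h}$.

Fix a color $a$, and write $\theta=\xi_{Q,a}$. Let $S$ be the sum of $v_Q(j)$ over the positions $j\in Q$ at which the client performs $a$. This is the moment vector of color $a$, with coordinate $i$ divided by $h^i$. Let $M(\theta)$ be the mean of $S$ given $\theta$.

Divide the positions of color $a$ in $Q$ into two consecutive halves. Each is an arithmetic progression with $\Omega(h)$ terms. An affine change of index transforms moments invertibly, so Lemma A.3 applies to each half. If $S=z$, then one half differs from its mean by at least $|M(\theta)-z|/2$, and it determines the value of the other. The halves are independent given $\theta$, so
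$$\Pr(S=z\mid\theta)\le O\Big(\prod_ih^{-i-1/2}\Big)\exp\big(-\Omega(|M(\theta)-z|^2/h)\big).\tag{2}$$

Clipping is monotone, so every position contributes a nonnegative term to the inner product below. Keeping only the unclipped positions of color $a$ and using Lemma A.2, we get
$$\langle M(\theta)-M(\theta'),\theta-\theta'\rangle\ge\sum_{j\text{ unclipped}}\langle\theta-\theta',v_Q(j)\rangle^2=\Omega(h|\theta-\theta'|^2).$$
Let $\theta_0$ minimize $|M(\theta)-z|$ on $[-\delta,\delta]^{r+1}$. Then
$$|M(\theta)-z|\ge|M(\theta)-M(\theta_0)|/2=\Omega(h|\theta-\theta_0|).$$
Averaging (2) over $\theta$ gives $\Pr(S=z)=O\big(\prod_i(\delta h^{i+1})^{-1}\big)$. The colors are independent and $\delta h\ge1$, so the full moment vector takes each value with probability $O(1/|\mathrm{Box}(h,\delta h)|)$.

Each coordinate of $M(\theta)-M(0)$ is at most $(r+1)\delta h$ in absolute value. By Hoeffding's inequality, the full moment vector lies in a fixed integer translate of $\mathrm{Box}(h,(r+3)\delta h)$, except with probability $O(e^{-2\delta^2h})$. Since $\delta^2h\ge\sqrt h$, this probability is $O(1/N_t(h,\delta h))$. By Proposition 2.1(b), only $O(|\mathrm{Box}(h,\delta h)|/N_t(h,\delta h))$ points of the translate have a given bill. The result follows. ∎

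**Theorem 3.4:** *$\log(R/m)\ge\Phi^--O(L)$.*

**Proof:** For each bill $g$ on $I_0$, take a shortest expression for $B(I_0,g)$ in the form of Lemma A.1. Prescribing null actions outside $I_0$ shows that $b(I_0,g)\le b$. These expressions therefore have at most $b\,p^{O(1)}$ leaves in total. By Proposition 2.2, it suffices to show that they have at least $2^{\Phi^--O(L)}$ leaves.

*Good positions.* Call $j$ *bad* if $|X(j)|>1/8$. The variable $X(j)$ has mean zero and variance at most $(r+1)\gamma^2$, so $j$ is bad with probability at most $64(r+1)\gamma^2$. Call a subinterval of $I_0$ *crowded* if more than a fraction $1/(16d)$ of its positions are bad. Let $G$ be the set of positions of $I_0$ that lie in no crowded interval.

A minimal family of crowded intervals covering $I_0\setminus G$ covers each position at most twice. So $|I_0\setminus G|$ is at most $32d$ times the number of bad positions. For small $\gamma$, Markov's inequality shows that, with probability at least $1/2$,
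$$|G|\ge|I_0|/2\ge n/8.\tag{3}$$

*A fixed leaf.* At each concatenation above a leaf $o$, the operand not containing $o$ has an interval and a bill. Number these intervals $J_1,\dots,J_l$, from the leaf upward. They partition the positions of $I_0$ other than that of $o$. A word *fits* $o$ if it has the prescribed bill on every $J_i$.

Choose a dyadic $Q_i\subseteq J_i$ with $|Q_i|\ge|J_i|/4$, and condition on all $\xi_{Q,a}$ with $Q\notin\{Q_1,\dots,Q_l\}$. The client's behaviors on the different $J_i$ are then independent. Let $q_i$ be the conditional probability of the prescribed bill on $J_i$. The conditional probability of fitting $o$ is $\Pi_o=\prod_iq_i$, which is a function of the conditioned variables. So for every $\eta>0$,
$$\Pr(\text{the client's word fits }o\text{ and }\Pi_o\le\eta)\le\eta.\tag{4}$$

We need two bounds on $q_i$. Prices are nonzero, so conditioning on every $\xi_{Q,a}$ and on all letters of $J_i$ but one gives $q_i\le3/4$. In particular,
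$$-\log q_i\ge2/5.\tag{5}$$
Next, put $\lambda(y)=\min_{n/2<t\le n}\log N_t(y,\delta y)$ for $y\ge1$. This function is nondecreasing, it is $O(\log2y)$, and it satisfies $\lambda(cy)\le\lambda(y)+O(\log2c)$ for $c\ge1$. We claim that, in every outcome,
$$J_i\cap G\ne\emptyset\ \text{ and }\ |J_i|\ge4\delta^{-4}\quad\Longrightarrow\quad-\log q_i\ge\lambda(|J_i|)-O(1).\tag{6}$$
Indeed, $J_i$ is then not crowded, so $Q_i$ has at most $|Q_i|/(4d)$ bad positions. It has at least $|Q_i|/(2d)$ positions of each color. Changing the $\xi_{Q_i,a}$ changes each $X(j)$ by at most $2(r+1)\delta\le1/8$, which cannot cause clipping at a position that is not bad. Proposition 3.3 therefore applies to $Q_i$. The rest of $J_i$ is conditionally independent of $Q_i$, and (6) follows.

*Choosing the leaf.* Fix an outcome satisfying (3), and parse the client's word in the expression for its bill. Descend from the root along this parse. At each concatenation, enter an operand that contains at least half of the current points of $G$. We reach a leaf $o$ that the word fits and whose position is in $G$. For this leaf, put
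$$y_i=|J_i\cap G|,\qquad s_i=1+y_1+\dots+y_i,\qquad e_i=\log(s_i/s_{i-1}),\qquad\lambda_i=\lambda(s_i).$$
Then $s_0=1$, $s_l=|G|$ and $0\le e_i\le1$. Moreover, $y_i=s_i(1-2^{-e_i})\ge s_ie_i/2$.

We claim that there are a constant $C$ and a threshold $s^*=O(L^3)$ such that
$$-\log q_i\ge e_i(\lambda_i-C)\qquad\text{whenever }s_i\ge s^*.\tag{7}$$
By (5), we may assume that $\lambda_i>C$ and $e_i\lambda_i>2/5$. Then $y_i\ge s_i/(5\lambda_i)=\Omega(s_i/L)$, which is at least $4\delta^{-4}$ for a suitable $s^*$. By (6),
$$-\log q_i\ge\lambda(y_i)-O(1)\ge\lambda_i-O(\log(2/e_i)).$$
Take $C$ large. If $e_i\ge1/2$, the right side is at least $\lambda_i-C$. If $e_i<1/2$, it is at least $\lambda_i-O(\log5\lambda_i)\ge\lambda_i/2$. In both cases (7) holds.

The indices with $s_i<s^*$ contribute at most $\lambda(s^*)\log s^*=O(L)$ to $\sum_ie_i\lambda_i$. Also, $\sum_ie_i\le L$. Hence
$$-\log\Pi_o\ge\sum_ie_i\lambda_i-O(L)\ge\int_0^{\log|G|}\lambda(2^v)\,dv-O(L)\ge\Phi^--O(L).$$
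The last step uses (3), Proposition 2.1(a), and $\delta=\gamma/\sqrt L$.

So there is a fixed $\eta=2^{-\Phi^-+O(L)}$ such that, with probability at least $1/2$, the event in (4) occurs for some leaf. There must be at least $1/(2\eta)$ leaves. ∎

**Theorem 4.1:** *For constant prices, $R=m\,p^{O(1)}\prod_{j\ge0}\nu\big(p/(2^j\sqrt{\log p})\big)$.*

**Proof:** Take $r=0$. Then $N_t(h,k)$ is a function $N(k)$ of $k$ alone, so $\Phi^+=\Phi^-$. Clearly $\nu(k)\le N(k)$. Adding $\lfloor k\rfloor$ to every coordinate shows that $N(k)\le\nu(2dk)$. By Proposition 2.1(a), $\nu$ and $N$ agree up to a constant factor. Theorems 3.2 and 3.4 now give
$$\log(R/m)=\int_0^L\log\nu\big(2^v/\sqrt L\big)\,dv+O(L).$$
The integrand is monotone and $O(L)$, and it changes by $O(1)$ when the argument of $\nu$ changes by a constant factor. Replacing the integral by a sum, and $n$ by $p$, therefore costs $O(L)$. ∎

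In the next two proofs, constants may depend on the fixed tariff.

**Lemma A.4:** *Let $0\le v\le L$ and $w\le v$, and put $\kappa_i=w+iv$. For $s\ge0$, let $V_s$ be the $\mathbb Q$-span of the polynomials $T^e\Delta^ix_a(T)$ with $eL+s<\kappa_i$. Put $F=\int_0^L\dim V_s\,ds$. Then $\log N_t(2^v,2^w)\le F+O(1)$ for $1\le t\le n$, and $\log N_t(2^v,2^w)\ge F-O(1)$ for $n/2<t\le n$.*

**Proof:** Since $\kappa_i\le(r+1)L$, only exponents $e\le r$ occur.

For the lower bound, give the generator $T^e\Delta^ix_a$ the score $\min(L,\kappa_i-eL)$. Choose a basis of $V_0$ greedily, in order of decreasing score. For $0\le s<L$, its members of score greater than $s$ form a basis of $V_s$. So the scores $s_l$ of its members sum to $F$. Taking integer coefficients $0\le c_l\le2^{s_l}$ gives at least $2^F$ distinct polynomials. Their values at $t\le n$ lie in $\pi_t(\mathrm{Box}(2^v,(r+1)2^w))$.

The coefficients of these polynomials lie in a fixed finitely generated subgroup of $\mathbb R$. In a basis of that group, each polynomial becomes a tuple of integer polynomials of bounded degree. Their coefficients are $O(n)$, which is $O(t)$ when $t>n/2$. The value of such a polynomial at $t$ determines its constant term modulo $t$, leaving $O(1)$ choices. Subtracting that term, dividing by $t$ and repeating shows that evaluation at $t$ is $O(1)$-to-one. The lower bound follows from Proposition 2.1(a).

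For the upper bound, let $A_s$ be the space of tuples $(z_{a,i}(T))$ of rational polynomials in which $z_{a,i}$ uses only monomials $T^e$ with $eL+s<\kappa_i$. Let $K_s$ be the kernel of the map $z\mapsto\sum z_{a,i}\Delta^ix_a$ from $A_s$ onto $V_s$. We have
$$\int_0^L\dim A_s\,ds=\sum_{a,i}\max(0,\kappa_i)=\log|\mathrm{Box}(2^v,2^w)|+O(1).\tag{8}$$
Only finitely many spaces $K_s$ arise as all the parameters vary. Fix a basis with integer coefficients for each.

Let $Y_s$ be the image of $K_s$ under evaluation at $t$. The kernel of this evaluation is $(T-t)K_{s+L}$. Hence
$$\int_0^\infty\dim Y_s\,ds=\int_0^\infty(\dim K_s-\dim K_{s+L})\,ds=\int_0^L\dim K_s\,ds.$$
Call this quantity $F'$. Letting $s$ decrease to $0$, build a basis $z_1,z_2,\dots$ of the growing spaces $Y_s$ from the values at $t$ of the fixed bases. If $z_l$ is added when $s$ falls below $s_l$, then $\sum_ls_l=F'$. Moreover, $z_l$ is an integer vector, $\pi_t(z_l)=0$, and its $(a,i)$ coordinate is $O(2^{\kappa_i-s_l})$, because $t^e\le2^{eL}$.

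The sums $\sum_lc_lz_l$ with integers $0\le c_l\le2^{s_l}$ are at least $2^{F'}$ distinct points of $\mathrm{Box}(2^v,O(2^w))$ at which $\pi_t$ vanishes. Add to each of them one representative of each value of $\pi_t$ on $\mathrm{Box}(2^v,2^w)$. The resulting points are distinct, so
$$2^{F'}N_t(2^v,2^w)=O(|\mathrm{Box}(2^v,2^w)|).$$
Since $F+F'$ is the left side of (8), the upper bound follows. ∎

**Theorem 4.2:** *For a fixed tariff, $R=m\,p^{\alpha\log p-\beta\log\log p+O(1)}$.*

**Proof:** Put $\varepsilon=(\log L)/(2L)$ and $\psi(s)=\int_0^1\omega(v,s)\,dv$. Apply Lemma A.4 with $w=v-\varepsilon L$, and rescale $v$ and $s$ by $L$. This shows that both $\Phi^+$ and $\Phi^-$ equal
$$L^2\int_\varepsilon^{1+\varepsilon}\psi(s)\,ds+O(L).$$
The function $\omega$ is bounded and integer-valued, and it changes only across the finitely many lines $e+s=(i+1)v$. So $\psi$ is Lipschitz, and $\alpha$ and $\beta$ are rational. The integral equals
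$$\alpha-\varepsilon(\psi(0)-\psi(1))+O(\varepsilon^2)=\alpha-2\beta\varepsilon+O(\varepsilon^2).$$
By Theorems 3.2 and 3.4, $\log(R/m)=\alpha L^2-\beta L\log L+O(L)$. ∎

**Corollary 4.3:** *A per use license of DigitalRights has shortest regular form of length $m|W||D|\,p^{(\log p-\log\log p)/2+O(1)}$.*

**Proof:** Let $b_k$ be the length of a shortest expression for $B_{n,k}$. Theorem 4.2 and Proposition 2.2, for the single price $1$, give
$$\max_kb_k=p^{(\log p-\log\log p)/2+O(1)}.$$
Since $b_0=b_n$, the maximum is attained at some $k\ge1$. For the upper bound, use the construction in Proposition 2.2, with the letter $1$ replaced by the union of the $|W||D|$ rendering actions.

For the lower bound, we show that every expression for $B_{n,k}$ with $k\ge1$ has at least $b_k/n$ occurrences of $1$. Put it in the form of Lemma A.1. We claim that a subexpression with $y\ge1$ occurrences of $1$, whose words have length $h$, can be rewritten with length at most $yh$. This follows by induction. In a union, both operands have the same bill, so both contain a $1$. In a concatenation, an operand without a $1$ can be replaced by a string of zeros.

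The proof of Proposition 2.2 extracts from the license $m$ expressions, on disjoint sets of occurrences, for the words of length $n$ with exactly $k$ renderings. In any one of them, replacing all rendering actions but one by $\emptyset$ leaves an expression for $B_{n,k}$. So each rendering action occurs at least $b_k/n$ times in each of the $m$ expressions. ∎

**Corollary 4.4:** *The halving expression for $B_{n,n/2}$ is too long by a factor of at least $n^{(\log\log n)/2-O(1)}$.*

**Proof:** Let $h_n$ be the least length of the halving expression for $B_{n,k}$ over $n/3\le k\le2n/3$. For each such $k$, every integer $j\in[n/6,n/3]$ gives a nonempty term $B_{n/2,j}B_{n/2,k-j}$. So $h_n\ge(n/12)h_{n/2}$ for $n\ge16$, and $\log h_n\ge L^2/2-O(L)$. By the preceding proof, a shortest expression has length at most $2^{L^2/2-(L\log L)/2+O(L)}$. ∎
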